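\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Sch}{\mathbf{E}}
\newcommand{\dme}{\mathbf{d}}
\newcommand{\cme}{\mathbf{c}}
\newcommand{\maxb}{B_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximating Timed-Automata Performance Measures in Polynomial Time
for a Fixed Number of Clocks and Concurrent Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
Deterministic timed automata (DTA) specify performance measures of a
stochastic process as limit frequencies of their locations. Br\'azdil,
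Kr\v{c}\'al, K\v{r}et\'{\i}nsk\'y, Ku\v{c}era and \v{R}eh\'ak asked whether
these measures can be approximated with low complexity in the size of a
semi-Markov process, and whether their results extend to generalized
semi-Markov processes. We give polynomial-time algorithms for both models when
the number of clocks and concurrently scheduled events is fixed. We assume
bounded, non-degenerate delay densities, unary time constants and density
parameters, and, in the generalized model, bounded support of the
non-exponential delays. For piecewise analytic densities, relative error $\eps$
is achieved in time polynomial in the input size and $\log(1/\eps)$. For
measurable densities that vary locally by at most a fixed factor, the time is
polynomial in the input size and $1/\eps$. Neither bound depends on the mixing
time. For continuous-time Markov chains, we show that the unrestricted
approximation problem is PSPACE-complete. The degree of our polynomial in the
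size of the chain is linear in the number of clocks, which is optimal under the
Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

Semi-Markov processes (SMPs) and generalized semi-Markov processes (GSMPs) are
standard models of systems whose activities take random, not necessarily
exponential, time. An SMP performs one activity at a time, while a GSMP lets
several of them race. Both include continuous-time Markov chains (CTMCs).
Br\'azdil, Kr\v{c}\'al, K\v{r}et\'{\i}nsk\'y, Ku\v{c}era and
\v{R}eh\'ak~\cite{BKKKR} proposed to describe the performance of such a process
$\M$ by a deterministic timed automaton $\A$ that reads its runs. The long-run
fractions of steps and of time spent in the locations of $\A$ are called
\emph{DTA measures}.

As an example, take a queue with two servers and $r$ waiting places, whose
inter-arrival and service times are uniform on some fixed intervals. A DTA with
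one clock can enter a special location whenever a customer is lost within five
time units of the previous loss. We would like to know how often this happens.
The three activities overlap, so their remaining times are part of the state,
and the state space is uncountable. The answer may be exponentially small
in~$r$, so a small absolute error says little. In general there is a further
difficulty: a model may need exponentially many steps to get near its
equilibrium, which rules out plain simulation and step-by-step iteration.

It is proved in~\cite{BKKKR} that DTA measures over SMPs exist almost surely,
take finitely many values, and can be approximated by iterating the transition
kernel of a product process. The bound on the number of iterations is more than
exponential in the size of $\M$, even for a fixed~$\A$, and the evaluation of
the iterated kernel is left to numerical methods. The paper closes with two
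questions. Is there an algorithm of low complexity in the size of $\M$, if an
exponential dependence on $\A$ is accepted? Do the results extend to GSMPs?
Existence and approximability of state frequencies in GSMPs were later obtained
in~\cite{BKKR}, again without a polynomial bound.

\emph{The main contribution of this paper} is an algorithm for GSMPs observed by
DTA that runs in polynomial time in every fixed dimension, together with lower
bounds. The \emph{dimension} $n$ is the number of clocks plus the largest number
of simultaneously scheduled events. We assume that the densities are bounded
and non-degenerate and have bounded support (Section~\ref{sec:dens}). The last
condition is not needed for SMPs or for exponential events. In items~(1)
and~(2), time constants and density parameters are counted in unary.
\begin{enumerate}
\item[(1)] For fixed $n$ and piecewise analytic densities, the values of the
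  DTA measures and their probabilities can be computed with \emph{relative}
  error $\eps$ in time polynomial in $|\M|$, $|\A|$ and $\log(1/\eps)$. The
  degree in $|\M|$ is $O(n)$. Special cases are the steady-state probabilities
  of GSMPs and the acceptance probabilities of multi-clock DTA over CTMCs.
\item[(2)] Suppose instead that the densities are only measurable, and vary by
  at most a fixed factor on each cell of a grid. Then, for fixed~$n$, the time
  is polynomial in $|\M|$, $|\A|$ and $1/\eps$. This covers the SMPs
  of~\cite{BKKKR} once we fix their lower bound on densities and add a fixed
  upper bound. When the distribution functions are given by an oracle,
  $1/\eps$ cannot be replaced with $\log(1/\eps)$ here.
\item[(3)] For CTMCs, with any number of clocks and all numbers in binary, the
  approximation problem is PSPACE-complete. Under the Exponential Time
  Hypothesis (ETH), no algorithm runs in time $F(\A)\cdot|\M|^{o(n)}$ for a
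  computable~$F$.
\end{enumerate}
So the first question of~\cite{BKKKR} has a two-sided answer. Under the
assumptions above, every fixed specification can be evaluated in polynomial
time. However, under ETH, no amount of effort spent on the specification makes
the degree of the polynomial independent of it. For the queue, we obtain $N$
significant digits in time polynomial in $r$ and~$N$.

\emph{Proof techniques.} The proof in~\cite{BKKKR} shows that, up to
periodicity, a whole bottom component of the product process is a small set.
The constant in such a statement has to reflect the mixing time, and so it is
exponentially small in general. We use polynomially many small sets instead,
each with an inverse polynomial constant. They give a \emph{finite} Markov chain
that is embedded exactly in the product process. One step of this chain takes
polynomially many steps of the product on average, so slow mixing affects only
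a finite linear system, which we solve directly. What remains is to find the
entries of the chain, some of which are exponentially small, with a small
relative error. For analytic densities we use symbolic integration. For
measurable densities we prove that histograms of polynomial size preserve,
within a factor close to one, the probability of every ordering of polynomially
many time stamps, however unlikely it is.

\emph{Related work.} The closest works are \cite{BKKKR,BKKR}. We reprove the
existence of the measures only because the algorithm needs an explicit formula
for them. CTMCs observed by DTA were studied in~\cite{DHS,CHKM}, where the
one-clock case is reduced to linear equations. For several clocks, Fu~\cite{Fu}
and Feng et al.~\cite{FKLXZ} gave grid-based numerical schemes with error
bounds. Symbolic methods for GSMPs treat transient or step-bounded
behaviour~\cite{AB,HPRV}, or require that at most one event survives each
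transition~\cite{BA}, or that the process regenerates within a bounded number of
steps~\cite{PHV}. Haddad, Mokdad and Moreaux~\cite{HMM} handle concurrent delays
of bounded support by solving an approximating model. We know of no earlier
polynomial bound for the problems in (1) and~(2), and of no polynomial-space
bound for the problem in~(3).

Several of our tools are known. Regeneration by splitting is due to Athreya and
Ney~\cite{AN} and Nummelin~\cite{Num}; see~\cite{HG} for its use in GSMP
simulation. Separate minorizations on the parts of a partition appear
in~\cite{MG}, and discrete chains hidden in general ones appear in~\cite{KM}.
Integration region by region is in the spirit of~\cite{AB,HPRV}.
Lemma~\ref{lem:gap} is a variant of the ``wide path'' argument of~\cite{BKKKR}.
The stability of finite chains under relative perturbations comes
from~\cite{FW,OC}.

\section{Preliminaries}

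A number $\hat x$ approximates $x\geq0$ with \emph{relative error} $\eps$ if
$|\hat x-x|\leq\eps x$. In particular, zero has to be computed exactly. For a
positive integer $m$, an \emph{$m$-cell} is an open interval $(i/m,(i+1)/m)$
with $i\in\mathbb{Z}$. The length of an interval $I$ is $|I|$. Logarithms are
binary, and BSCC stands for bottom strongly connected component. Running times
count bit operations.

\subsection{Generalized semi-Markov processes}

\begin{definition}
A \emph{GSMP} $\M$ consists of finite sets $S$ of states and $\mathcal{E}$ of
events, a nonempty set $\Sch(s)\subseteq\mathcal{E}$ of events scheduled in each
state $s$, a rational distribution $\mathrm{Succ}(s,e)$ on $S$ for each
$e\in\Sch(s)$, a delay density $f_e$ for each event, and a rational initial
distribution on~$S$. The \emph{width} of $\M$ is $\max_s|\Sch(s)|$.
\end{definition}

When an event $e$ is scheduled at time $\tau$, a fresh delay $t$ is drawn from
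$f_e$, and $\tau+t$ becomes the \emph{due time} of~$e$. At time $0$, the initial
state $s_0$ is drawn and the events of $\Sch(s_0)$ are scheduled. In a
\emph{step} from $s$, time advances to the least due time, the corresponding
event $e$ occurs, and the next state $s'$ is drawn from $\mathrm{Succ}(s,e)$.
The events of $(\Sch(s)\cap\Sch(s'))\setminus\{e\}$ keep their due times, the
other events of $\Sch(s')$ are scheduled anew, and the rest are cancelled. Ties
have probability zero. This produces a \emph{run} $s_0\,t_0\,s_1\,t_1\cdots$,
where $t_i$ is the time spent in~$s_i$.

An SMP repeatedly chooses a transition at random and waits for a time drawn from
the density of this transition. We regard it as a GSMP of width one whose states
and events are the transitions. A CTMC is an SMP in which all transitions
leaving a state have the same exponential density. We assume that rates are
rational.

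\subsection{Deterministic timed automata}

A \emph{guard} over a finite set $\X$ of clocks is a conjunction of comparisons
of clocks with non-negative integers.

\begin{definition}[\cite{AD}]
A \emph{DTA} $\A$ has a finite set $Q$ of locations, an initial location, an
alphabet $\Sigma$, clocks $\X$, and finitely many edges between locations. An
edge carries a letter, a guard, and a set of clocks to be reset. For every
location, letter and valuation of the clocks, exactly one edge is enabled.
\end{definition}

The largest constant in the guards is denoted by $\maxb$. Each state of $\M$ is
labelled with a letter (a transition of an SMP has the label of its source).
The automaton starts with all clocks at zero. It reads a state by taking the
enabled edge for its label, and it reads $t_i$ by adding $t_i$ to every clock.
Let $q_i$ be the location after reading $s_0\,t_0\cdots s_i$, and let
$1^i_{s,q}$ be the indicator of $(s_i,q_i)=(s,q)$. If it equals $1$, we say that
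step $i$ is \emph{taken in} $(s,q)$. The \emph{discrete} and \emph{timed}
measures are the tuples $\dme$ and $\cme$ with components
\[
 \dme_{s,q}=\lim_{h\to\infty}\frac{\sum_{i<h}1^i_{s,q}}{h},
 \qquad
 \cme_{s,q}=\lim_{h\to\infty}\frac{\sum_{i<h}t_i\cdot 1^i_{s,q}}{\sum_{i<h}t_i}.
\]
They are \emph{well-defined} for a run if all these limits exist. The measures
of~\cite{BKKKR} are $\dme_q=\sum_s\dme_{s,q}$ and $\cme_q=\sum_s\cme_{s,q}$. If
$\A$ has one location and no clocks, then $\cme$ is the steady-state
distribution of $\M$, in the sense of time averages.

\subsection{Delay densities}\label{sec:dens}

The input includes positive integers $B\geq\maxb$, $\Lambda\geq2$ and $\kappa$
such that the following hold for every event~$e$.
\begin{itemize}
\item[(D1)] $f_e\leq\Lambda$, and $f_e$ vanishes outside $(0,B)$.
\item[(D2)] On each $\Lambda$-cell, either $f_e$ vanishes, or
  $\int_If_e\geq(|I|/2)^\kappa$ for every subinterval~$I$.
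\item[(D3)] $f_e\geq1/\Lambda$ on some $\Lambda$-cell $J_e$, which is given in
  the input.
\end{itemize}
Condition (D2) permits zeros of finite order, as in triangular densities.

\begin{definition}
A density $f$ is \emph{smooth} if on each $\Lambda$-cell it is infinitely
differentiable and $|f^{(j)}|\leq j!\,\Lambda^{j+1}$ for all $j\geq0$. It is
\emph{$\rho$-balanced}, for a given integer $\rho\geq2$, if
$f(t)\leq\rho f(t')$ whenever $t$ and $t'$ lie in the same $\Lambda$-cell.
\end{definition}

Smoothness is a quantitative form of piecewise analyticity. A balanced density
need not be continuous anywhere. Our algorithms access the densities only
through an oracle which, given $e$, a rational $t$ and $N$, returns
$F_e(t)=\int_0^tf_e$ with absolute error $2^{-N}$. A call takes time polynomial
in $N$ and the length of~$t$. We write $|\A|$ and $|\M|$ for the bit sizes of
$\A$ and of the finite data of~$\M$, including rates where present.

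\section{DTA Measures over GSMPs}\label{sec:main}

Fix a GSMP $\M$ and a DTA $\A$. Let $n$ be the width of $\M$ plus $|\X|$, and
put
\[
 Z=|\M|\cdot|\A|\cdot\kappa\cdot(nB\Lambda)^{n^2}.
\]

\begin{theorem}\label{thm:main}
Assume (D1)--(D3). Then $\dme$ and $\cme$ are well-defined for almost all runs.
The distribution of $(\dme,\cme)$ is a mixture of point masses at
$(D_1,C_1),\ldots,(D_J,C_J)$, not necessarily distinct, with positive weights
$p_1,\ldots,p_J$. Given $0<\eps\leq1/2$, a deterministic algorithm computes $J$
and approximates all $p_j$ and all components of $D_j$ and $C_j$ with relative
error $\eps$, in time
\begin{enumerate}
\item $(Z\log(1/\eps))^{O(n)}$ if all densities are smooth;
\item $(Z/\eps)^{O(n^2\log\rho)}$ if all densities are $\rho$-balanced.
\end{enumerate}
\end{theorem}

The theorem also applies to the most common models with unbounded delays. The
\emph{truncation} of a density keeps it on $(0,\maxb)$ and spreads the remaining
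mass uniformly over $(\maxb,\maxb+1)$.

\begin{corollary}\label{cor:models}
~
\begin{enumerate}
\item Theorem~\ref{thm:main} holds, with $n=|\X|+1$ and $B=\maxb+1$, for every
  SMP whose truncated densities satisfy its hypotheses. For $\cme$ we assume
  that the mean delays are finite and available with relative error $2^{-N}$ in
  time polynomial in~$N$.
\item For CTMCs with rates at most $\lambda\in\mathbb{N}$ and a fixed number of
  clocks, the time is polynomial in $|\M|$, $|\A|$, $\maxb$, $\lambda$ and
  $\log(1/\eps)$. The same holds for the probability that $\A$ reaches a given
  set of locations.
\item Fix the number of clocks and an integer $C\geq2$. For SMPs as in item~1
  whose truncated densities, on each $1$-cell, either vanish or stay in
  $[1/C,C]$, the time is polynomial in $|\M|$, $|\A|$, $\maxb$ and $1/\eps$.
\item In Theorem~\ref{thm:main}, $\M$ may also have any number of exponential
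  events. Together they add only two to the width. The other parameters grow by
  factors polynomial in $|\M|$ and the largest rate.
\end{enumerate}
\end{corollary}

The corollary is proved in Appendix~\ref{app:models}. The proof of
Theorem~\ref{thm:main} has two parts. In this section we cut the runs of the
product of $\M$ and $\A$ into blocks of equal length. With a reasonable
probability a block is \emph{good}, and then the configuration at its end
remembers only the region in which the block started. The regions of the
successive good blocks form a finite Markov chain, which determines the
measures. In Section~\ref{sec:approx} we compute this chain.

\subsection{The product process}

A \emph{configuration} is a tuple $z=(s,q,\nu,\eta)$. Here
$\nu:\X\to[0,B]\cup\{\infty\}$ gives the clock values, with $\infty$ standing
for any value above $B$, and the injective map $\eta:\Sch(s)\to(0,B]$ gives the
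remaining times of the events. Let $\Phi_i$ be the configuration just after
$s_i$ has been entered, read by $\A$, and its events have been scheduled. Then
$\Phi_0,\Phi_1,\ldots$ is a Markov chain.

If $z$ is entered at time $\tau$, its \emph{stamps} are $\tau$, the reset times
$\tau-\nu(x)$ of the clocks with finite values, and the due times
$\tau+\eta(e)$. There are at most $n+1$ of them.

\begin{definition}
Real tuples $y$ and $y'$ of the same length have the same \emph{$m$-type} if,
for all $i$ and $j$, the differences $y_i-y_j$ and $y'_i-y'_j$ are equal or lie
in the same $m$-cell. Two configurations are in the same \emph{$m$-region} if
they agree on the state, the location, the set of clocks with value $\infty$,
and the $m$-type of their stamps.
\end{definition}

This is the region construction of~\cite{AD} on a finer time scale. After a
shift that makes $y_0=0$, the $m$-type is given by the integer parts of the
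numbers $my_i$ and the ordering of their fractional parts. Hence there are
$|S||Q|(2nBm)^{O(n)}$ $m$-regions. Each of them contains a configuration whose
stamps, for $\tau=0$, are multiples of $1/((n+1)m)$.

\subsection{Good blocks}

We split each density as $f_e=f_e^\flat+f_e^\sharp$, where $f_e^\flat$ equals
$1/(2\Lambda)$ on $J_e$ and zero elsewhere. By (D3),
$f_e/2\leq f_e^\sharp\leq f_e$. Each delay is now drawn together with a flag
that tells from which summand it comes. So, with probability
$\beta=1/(2\Lambda^2)$, the delay is \emph{flat}, and then it is uniform
on~$J_e$. The flags do not change the distribution of runs. Put
\[
 k=34n^2B\Lambda,\qquad g=8n^2kB\Lambda^2,\qquad\theta=\beta^{n^2}/2 .
\]

We divide the steps into consecutive \emph{blocks} of length~$k$. Consider a
block that starts in a configuration $z$ of a $g$-region $a$, and measure time
from its start. The stamps of $z$ are \emph{old}, and the due times drawn during
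the block are \emph{new}. Let
\[
 O_a=\bigcup_{y\text{ old}}\ \bigcup_{i\in\mathbb{Z}}
 \left[\frac{\lfloor gy\rfloor}{g}+\frac{i}{\Lambda},\
       \frac{\lfloor gy\rfloor+1}{g}+\frac{i}{\Lambda}\right].
\]
This set depends only on~$a$.

\begin{definition}
The block is \emph{good} if
\begin{itemize}
\item[(G1)] every delay drawn at an old due time is flat;
\item[(G2)] no new due time belongs to $O_a$;
\item[(G3)] the block lasts for more than $2B$ time units.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
For every $g$-region $a$ there are a number $\theta_a\geq\theta$ and a
probability measure $\mu_a$ with the following property. A block started in any
$z\in a$ is good with probability $\theta_a$, and, given that it is good, its
last configuration has distribution~$\mu_a$.
\end{lemma}

\begin{proof}
We first bound the probability. At most $n^2$ delays are drawn at old due times.
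Modify the process so that these delays are always flat. The original
probability of a good block is at least $\beta^{n^2}$ times the probability of
(G2) and (G3) in the modified process. In that process at most $nk$ delays are
drawn, and each has density at most $\Lambda$ given the past.

An interval of length $B$ meets $O_a$ in a set of measure at most
$(n+1)B\Lambda/g$. So (G2) fails with probability at most
$nk(n+1)B\Lambda^2/g\leq1/4$.

Call a delay \emph{short} if it is below $1/(8n\Lambda)$. The expected number of
short delays is at most $k/8$. Suppose that (G3) fails. At least $k-n$ of the
steps end at new due times. The corresponding events are scheduled and occur
within $[0,2B]$, and at most $n$ of them are pending at any moment. Their delays
therefore sum to at most $2nB$, and at most $16n^2B\Lambda$ of them are not
short. This leaves at least $k-n-16n^2B\Lambda\geq k/2$ short delays. By
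Markov's inequality, (G3) fails with probability at most $1/4$. Thus a block is
good with probability at least~$\theta$.

Now let $z,z'\in a$. Describe a block by its discrete data (the events that
occur, the successor states and the flags) and by the vector of new due times.
The joint density of this description is a product of successor probabilities,
of the indicator that each occurring event has the least due time, and of one
factor $f_e^\flat(r-y)$ or $f_e^\sharp(r-y)$ for each new due time $r$ drawn at
time~$y$. Whether a description is good does not depend on the choice between
$z$ and~$z'$. For (G3), this is because old due times are at most~$B$.

Fix a good description. Let $y$ be a stamp of $z$, let $y'$ be the corresponding
stamp of $z'$, and let $r$ be new. Since
$\lfloor gy\rfloor=\lfloor gy'\rfloor$ and $r\notin O_a$, the numbers $r-y$ and
$r-y'$ lie in the same $\Lambda$-cell. By (G1), the only density factors that
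involve old stamps have the form $f_e^\flat(r-y)$, so they agree for $z$
and~$z'$. Moreover, every comparison of a difference of two stamps with an
integer has the same result for $z$ and~$z'$. We have just seen this for an old
and a new stamp. For two old stamps it holds because $z,z'\in a$, and for two
new stamps it is trivial. Hence the description has the same density from $z$
and $z'$, and $\A$ takes the same edges.

At the end of the block the time exceeds $2B$. No old due time is pending, and
every clock last reset at an old stamp has value $\infty$. So the last
configuration is the same function of the description for $z$ and~$z'$.
\end{proof}

\subsection{The embedded chain}

Let $V$ consist of the $g$-regions and one more element $\iota$, and let
$\mu_\iota$ be the distribution of~$\Phi_0$. Note that $|V|\leq Z^{O(1)}$. For
$a,b\in V$, start the product with distribution $\mu_a$, stop it at the end of
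the first good block, and define
\begin{itemize}
\item $K(a,b)$ as the probability that this block starts in $b$ (zero for
  $b=\iota$);
\item $u_{s,q}(a)$ as the expected number of steps taken in $(s,q)$;
\item $v_{s,q}(a)$ as the expected total duration of these steps.
\end{itemize}
By Lemma~\ref{lem:good}, more than $j$ blocks are needed with probability at
most $(1-\theta)^j$. So $K$ is a stochastic matrix, and $u$ and $v$ are finite.
Number the BSCCs of $K$ that are reachable from $\iota$ by $1,\ldots,J$. Let
$p_j$ be the probability of reaching the $j$-th one from $\iota$, and let
$\pi_j$ be its stationary distribution. Put
\begin{equation}\label{eq:values}
 D_{j,s,q}=\frac{\sum_a\pi_j(a)u_{s,q}(a)}
                {\sum_{s',q'}\sum_a\pi_j(a)u_{s',q'}(a)},\qquad
 C_{j,s,q}=\frac{\sum_a\pi_j(a)v_{s,q}(a)}
                {\sum_{s',q'}\sum_a\pi_j(a)v_{s',q'}(a)}.
\end{equation}
The denominators are at least $k$ and $2B$, respectively.

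\begin{proposition}\label{prop:chain}
The measures are well-defined almost surely, and the distribution of
$(\dme,\cme)$ is the mixture of the point masses at $(D_j,C_j)$ with
weights~$p_j$.
\end{proposition}

\begin{proof}
Let $Y_0=\iota$, and let $Y_i$ be the $g$-region in which the $i$-th good block
starts. Let $\Hist_i$ be the $\sigma$-field generated by the position of this
block and by everything drawn before it, with $\Hist_0$ trivial. The $i$-th
\emph{cycle} runs from the end of the $i$-th good block (from $\Phi_0$ if $i=0$)
to the end of the next one. By Lemma~\ref{lem:good} and the Markov property,
given $\Hist_i$, the process after the $i$-th good block is the product started
with distribution $\mu_{Y_i}$. Hence $(Y_i)$ is a Markov chain with matrix~$K$.

Let $X_i$ be the number of steps of the $i$-th cycle taken in $(s,q)$. Its
expectation given $\Hist_i$ is $u_{s,q}(Y_i)$. It is $\Hist_{i+2}$-measurable,
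and its second moment is bounded uniformly in~$i$. So the variables
$X_i-u_{s,q}(Y_i)$ with even $i$ are martingale differences with bounded second
moments, and so are those with odd~$i$. Their averages tend to zero almost
surely. By the ergodic theorem for finite chains,
\[
 \frac1h\sum_{i<h}X_i\longrightarrow\sum_a\pi_j(a)u_{s,q}(a)
\]
almost surely on the event that $(Y_i)$ enters the $j$-th BSCC. The same
argument applies to durations, since a step lasts at most~$B$. A count or a
duration accumulated up to a step of the $h$-th cycle lies between the sums over
the first $h$ and the first $h+1$ cycles. Dividing by $h$ and taking ratios
gives~\eqref{eq:values}.
\end{proof}

\section{Approximating DTA Measures}\label{sec:approx}

We now compute $K$, $u$ and $v$. Put $G=(n+1)g$. In each $g$-region $a$, fix a
configuration $z_a$ whose stamps at time $0$ are multiples of $1/G$. The
\emph{experiment for $a$} starts in $z_a$ and halts after one block if this
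block is not good. Otherwise it continues with a cycle, up to the end of the
next good block. The experiment for $\iota$ initializes the product and performs
one cycle. In each step we also draw an independent \emph{probe}, uniform on
$(0,B)$, and call the step \emph{hit} if it lasts longer than the probe. A step
of duration $t$ is hit with probability $t/B$.

The \emph{basic quantities} of the experiment are
\begin{itemize}
\item the probability that the cycle is performed (this is $1$ for $\iota$);
\item the probability that the cycle is performed and its last block starts
  in~$b$;
\item the expected number of steps of the cycle taken in $(s,q)$;
\item the expected number of hit steps of the cycle taken in $(s,q)$.
\end{itemize}
By Lemma~\ref{lem:good}, dividing the last three by the first gives $K(a,b)$,
$u_{s,q}(a)$ and $v_{s,q}(a)/B$.

\begin{proposition}\label{prop:basic}
Every basic quantity can be approximated with relative error $\gamma\leq1/2$ in
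time $(Z\log(1/\gamma))^{O(n)}$ for smooth densities, and in time
$(Z/\gamma)^{O(n^2\log\rho)}$ for $\rho$-balanced densities.
\end{proposition}

\subsection{Moves and scenarios}

Fix a basic quantity~$x$. We divide each step into at most $n+1$ \emph{moves},
each of which draws one real number. The first move draws the probe and the
successor state, advances the time, and performs the edge of~$\A$. The others
draw the new delays. The initialization for $\iota$ is treated in the same way,
with an ignored probe.

The experiment thus becomes a Markov chain $\Psi$ whose state consists of a
\emph{mode} and a tuple $y=(y_0,\ldots,y_{n+1})$. The tuple holds the current
time $y_0$, the other current stamps, and the time at which the block started.
Unused entries repeat~$y_0$. Any two entries differ by at most $(k+2)B$. The
mode records
\begin{itemize}
\item the state, the location, and the clocks with value $\infty$;
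\item which due times are old and which are yet to be drawn;
\item the $g$-region in which the block started, the position in the block, and
  whether (G1) and (G2) hold so far;
\item whether the cycle has begun, whether the experiment has halted, and
  whether the last move is one of those counted by~$x$.
\end{itemize}
Since $\Lambda$ divides $g$ and $g$ divides $G$, all races, guards and tests of
goodness are decided by $G$-types. So $\Psi$ has the following properties.
\begin{itemize}
\item[(M1)] The mode and the $G$-type of $y$ determine a list of \emph{options},
  which is empty after halting. An option has a weight $p$, which is $1$ or a
  positive probability from $\M$, and a function $\varphi$, which is
  $f_e^\flat$, $f_e^\sharp$ or the density of the probe. A move chooses an option
  and $t\in(0,B)$ with joint density $p\,\varphi(t)$, and \emph{draws} the
  number $y_0+t$.
\item[(M2)] The mode, the option and the $G$-type of $(y,y_0+t)$ determine the
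  next mode. They also determine, for each entry of the next tuple, which entry
  of $(y,y_0+t)$ it copies.
\item[(M3)] Each drawn number serves as $y_0$ in at most $n+1$ moves.
\end{itemize}
An \emph{$m$-region of $\Psi$} is given by a mode and an $m$-type of~$y$. For a
multiple $m$ of $G$, there are $(|S||Q|)^2m^{O(n)}$ of them.

Let $U$ be the set of modes in which the last move is counted, and let $x_h$ be
the probability that $\Psi$ makes an $h$-th move and is then in~$U$. We have
$x=\sum_{h\geq1}x_h$. A block takes at most $k'=(n+1)k$ moves, so more than
$(j+1)k'$ moves are made with probability at most $(1-\theta)^j$. Therefore
\begin{equation}\label{eq:tail}
 \sum_{h>(j+1)k'}x_h\ \leq\ k'(1-\theta)^j/\theta .
\end{equation}

Suppose that the first $h$ moves draw $r_1,\ldots,r_h$. Their \emph{scenario}
consists of the chosen options and the $G$-type of $(0,r_1,\ldots,r_h)$. We
ignore the null set on which two of these numbers differ by a multiple of $1/G$.
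The vectors $(r_1,\ldots,r_h)$ of a given type then form an open
simplex~$\Delta$. The fractional parts of $Gr_1,\ldots,Gr_h$ cut $[0,1]$ into
$h+1$ \emph{gaps}, whose lengths are barycentric coordinates on~$\Delta$.

The initial stamps are multiples of $1/G$. So, by (M1) and (M2), the scenario
determines all modes. It also determines, for each $i$, an expression
$t_i=r_i-c_i$ for the $i$-th value of $t$, where $c_i$ is an earlier $r_j$ or an
initial stamp. The map $(t_i)\mapsto(r_i)$ is affine and preserves volume. On
$\Delta$, each $t_i$ stays in one $G$-cell. If the $i$-th option has weight
$p^{(i)}$ and function $\varphi_i$, the probability of the scenario is
\begin{equation}\label{eq:scenario}
 \int_\Delta\ \prod_{i=1}^hp^{(i)}\varphi_i(r_i-c_i)\ dr_1\cdots dr_h .
\end{equation}
The number $x_h$ is the sum of these integrals over the scenarios that end
in~$U$. A scenario is \emph{live} if no $\varphi_i$ vanishes identically on the
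cell of~$t_i$. The other scenarios have probability zero.

\begin{lemma}\label{lem:gap}
One can compute an integer $L\leq Z^{O(1)}$ such that $x=0$ or $x\geq2^{-L}$.
\end{lemma}

\begin{proof}
Take a state of~$\Psi$. The points $y_j+i/G$, $i\in\mathbb{Z}$, cut the line
into open intervals. The $G$-type of $(y,r)$ is constant as $r$ ranges over one
of them. By (D2), $\varphi(r-y_0)$ has a positive integral over this interval
exactly when $\varphi$ does not vanish identically on the $G$-cell of $r-y_0$.
These types and cells depend only on the $G$-type of~$y$. Hence the set of
$G$-regions entered with positive probability in one move depends only on the
current $G$-region. This defines a graph on the $G$-regions, and by induction
$x_h>0$ if and only if it has a path of length $h$ from the initial region
to~$U$.

Let $W\leq Z^{O(1)}$ bound the number of $G$-regions. If $x>0$, then $x_h>0$ for
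some $h\leq W$, so some live scenario of length $h$ ends in~$U$. Take the point
of its simplex at which all gaps are equal. If each $t_i$ changes by less than
$\delta=1/(2G(W+1)^2)$, then each gap changes by less than
$2hG\delta<1/(h+1)$. The resulting box is therefore contained in the simplex. By
(D2) and the definition of the splitting, $\varphi_i$ has integral at least
$\delta^\kappa/(2B\Lambda)$ over the $i$-th side of the box. Each weight is at
least $2^{-|\M|}$. Thus
$x\geq\bigl(2^{-|\M|}\delta^\kappa/(2B\Lambda)\bigr)^W$.
\end{proof}

Since $1/\theta\leq Z^{O(1)}$, inequality~\eqref{eq:tail} gives a \emph{horizon}
$H\leq(Z\log(1/\gamma))^{O(1)}$ with
\begin{equation}\label{eq:horizon}
 \sum_{h>H}x_h\leq\gamma2^{-L}.
\end{equation}

We shall replace each function $\varphi$ by a piecewise polynomial $\hat\varphi$
on $(0,B)$. Let $\hat x_h$ be obtained from $x_h$ by making this replacement
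in~\eqref{eq:scenario}. There are exponentially many scenarios, but they need
not be enumerated. For a bounded measurable function $\chi$ on the states of
$\Psi$, put
\[
 (T\chi)(\psi)=\sum_{o}p_o\int_0^B\varphi_o(t)\,
   \chi(\mathrm{next}(\psi,o,t))\,dt ,
\]
where $o$ ranges over the options in $\psi$ and $\mathrm{next}$ is given
by~(M2). Define $\hat T$ in the same way from the functions $\hat\varphi$. Then
$x_h=(T^h1_U)(\Psi_0)$ and $\hat x_h=(\hat T^h1_U)(\Psi_0)$.

\begin{lemma}\label{lem:integrate}
Let $m$ be a multiple of $G$ and let $N\geq1$. Suppose that on every $m$-cell,
each $\hat\varphi$ is a polynomial of degree at most $N$ with rational
coefficients of at most $b$ bits. Then $\hat x_1,\ldots,\hat x_H$ can be
computed exactly in time $(ZmHNb)^{O(n)}$.
\end{lemma}

The reason is that $\hat T$ preserves the functions that are polynomial on every
$m$-region, and raises their degree only additively. The proof is in
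Appendix~\ref{app:integrate}.

\subsection{Smooth densities}

On the closure of each $G$-cell, interpolate $F_e$ at $N+2$ equidistant points,
including the endpoints, by a polynomial $P$ of degree at most $N+1$. By Rolle's
theorem, $P'$ agrees with $f_e$ at $N+1$ points of the cell. The error formula
for polynomial interpolation and $G\geq2\Lambda$ give
\[
 |f_e-P'|\leq\Lambda^{N+2}G^{-(N+1)}\leq\Lambda2^{-(N+1)} .
\]
The derivatives of the Lagrange basis polynomials are bounded by $G(N+1)^{N+2}$
on the cell. So oracle answers with $O(N\log N+\log G)$ bits yield a piecewise
polynomial $\hat f_e$ with $|f_e-\hat f_e|\leq\Lambda2^{-N}$. We replace
$f_e^\sharp$ by $\hat f_e-f_e^\flat$. The other functions $\varphi$ are already
constant on $G$-cells.

In the supremum norm, $\|T\|\leq1$ and $\|T-\hat T\|\leq\zeta$, where
$\zeta=B\Lambda2^{-N}$. Choose the least $N$ with $2H^2\zeta\leq\gamma2^{-L}$.
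For $h\leq H$ we then have $|x_h-\hat x_h|\leq(1+\zeta)^h-1\leq2H\zeta$, and so
\begin{equation}\label{eq:smooth}
 \sum_{h\leq H}|x_h-\hat x_h|\leq\gamma2^{-L}.
\end{equation}
As $N\leq(Z\log(1/\gamma))^{O(1)}$, Lemma~\ref{lem:integrate} with $m=G$
computes the $\hat x_h$ in time $(Z\log(1/\gamma))^{O(n)}$.

\subsection{Balanced densities}

An exponentially small absolute error is now out of reach, so we control the
relative error of each scenario separately. We let $\hat\varphi$ be the
\emph{histogram} of $\varphi$, which on every $m$-cell equals the average
of~$\varphi$. It need not be close to $\varphi$, even in~$L^1$. It suffices to
show that neither function puts much of the weight of a simplex near its
boundary. A direct comparison with the uniform distribution would lose a factor
exponential in~$h$. The next lemma avoids this loss by making one comparison on
each of about $\log h$ scales.

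\begin{lemma}\label{lem:spacing}
Let $R\geq1$, and let $\xi$ be a random point of the simplex
$0<\xi_1<\cdots<\xi_h<1$ with density~$\omega$. Suppose that
$\omega(\xi')\leq R^j\omega(\xi'')$ whenever the points $\xi'$ and $\xi''$ of
the simplex differ in at most $j$ coordinates. Then, for $0<\gamma\leq1$, with
probability at least $1-\gamma$ all $h+1$ gaps of $\xi$ have length at least
\[
 \delta_h=\left(\frac{\gamma}{h+1}\right)^2(8R^2)^{-\lceil\log(h+1)\rceil}.
\]
\end{lemma}

\begin{proof}
Put $\gamma'=\gamma/(h+1)$ and $d=\lceil\log(h+1)\rceil$, and fix a gap. Choose
sets $I_0\subset\cdots\subset I_d$ of consecutive gaps such that $I_0$ consists
of the fixed gap and $I_j$ has $\min(2^j,h+1)$ elements. Let $\ell_j$ be the
total length of the gaps in $I_j$, so that $\ell_d=1$.

Let $j<d$ and $i=2^j$. The gaps of $I_{j+1}$ are separated by $b$ points, where
$i\leq b<2i$. Condition on all the other points. The conditional density of
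these $b$ points is at most $R^b$ times the uniform one. Under the uniform
density the gaps are exchangeable, so $\ell_j/\ell_{j+1}$ is distributed as the
$i$-th smallest of $b$ independent uniform points of $[0,1]$. Hence, for every
$\alpha>0$,
\[
 \Pr(\ell_j\leq\alpha\,\ell_{j+1})\leq R^b\binom{b}{i}\alpha^i
 \leq(4R^2\alpha)^i .
\]
For $\alpha_j=(\gamma')^{1/i}/(8R^2)$ the right-hand side is $\gamma'2^{-i}$.
These bounds sum to at most $\gamma'$ over $j<d$. So, with probability at least
$1-\gamma'$,
\[
 \ell_0\geq\prod_{j<d}\alpha_j\geq(\gamma')^2(8R^2)^{-d}=\delta_h ,
\]
where we used $\sum_j2^{-j}\leq2$. A union bound over the gaps finishes the
proof.
\end{proof}

Take $R=(2\rho)^{n+2}$, and let $m$ be the least multiple of $G$ with
$2HG/m<\delta_H$. Then $m\leq(Z/\gamma)^{O(n\log\rho)}$.

\begin{lemma}\label{lem:hist}
For all $h\leq H$ we have $\hat x_h\geq(1-\gamma)x_h$ and
$x_h\geq(1-\gamma)\hat x_h$.
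\end{lemma}

\begin{proof}
We compare the two versions of~\eqref{eq:scenario} for one scenario. Both are
zero unless it is live. On a $G$-cell where it does not vanish identically, each
$\varphi$ is positive and varies by a factor of at most $2\rho$, and the same
holds for~$\hat\varphi$. By (M3), each $r_i$ occurs in at most $n+2$ factors of
the integrand. Use the sorted fractional parts of the numbers $Gr_i$ as
coordinates on~$\Delta$. After normalization, both integrands then satisfy the
hypothesis of Lemma~\ref{lem:spacing}. So the set $\Delta'$ of points whose gaps
are all at least $\delta_H$ carries a fraction of at least $1-\gamma$ of either
integral.

In the coordinates $t_1,\ldots,t_h$, call a product of $m$-cells a \emph{cube}.
The two integrands are products of functions of the single~$t_i$, so they have
the same integral over every cube. Within a cube, each $r_i$ varies by less than
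$h/m$, and so each gap varies by less than $2hG/m<\delta_H$. Thus every cube
that meets $\Delta'$ is contained in~$\Delta$. The union of these cubes contains
$\Delta'$ up to a null set, and both integrands have the same integral over it.
This gives both inequalities.
\end{proof}

By (D2), the integral of $f_e^\sharp$ over an $m$-cell is zero or at least
$(2m)^{-\kappa}/2$. With $O(\kappa\log m+\log(H/\gamma))$ bits from the oracle,
we can therefore recognize the zeros and get the other values with relative
error $\gamma/H$. This changes each $\hat x_h$, $h\leq H$, by a further factor
$1\pm O(\gamma)$. We obtain
\begin{equation}\label{eq:balanced}
 \sum_{h\leq H}|x_h-\hat x_h|\leq O(\gamma)\cdot x ,
\end{equation}
and Lemma~\ref{lem:integrate} computes the $\hat x_h$ in time
$(Z/\gamma)^{O(n^2\log\rho)}$.

\subsection{Finishing the proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
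Let $\hat x=\sum_{h\leq H}\hat x_h$. By \eqref{eq:horizon}, together with
\eqref{eq:smooth} or \eqref{eq:balanced},
\[
 |\hat x-x|\leq O(\gamma)\cdot(x+2^{-L}).
\]
We may assume that $\gamma$ is below a suitable absolute constant. Then, by
Lemma~\ref{lem:gap}, $\hat x<2^{-L-1}$ if and only if $x=0$. In this case we
output $0$. Otherwise $\hat x$ has relative error $O(\gamma)$. Dividing $\gamma$
by a constant at the outset gives the claim.
\end{proof}

We use the following consequence of the spanning forest formulas for Markov
chains \cite[Chapter~6, Lemmas~3.1 and~3.3]{FW}; see also~\cite{OC}.

\begin{lemma}\label{lem:forest}
Consider the stochastic matrices on $V$ with a given set of positive entries.
Each stationary probability in a BSCC, and each probability of reaching a BSCC
from a given element, is a ratio of two fixed polynomials in the entries. The
polynomials have non-negative coefficients and degree at most~$|V|$.
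\end{lemma}

Approximate all $Z^{O(1)}$ basic quantities with relative error
$\gamma=\eps/(c|V|)$, where $c$ is a large absolute constant. Taking quotients
and normalizing rows, we get a rational stochastic matrix $\hat K$ and numbers
$\hat u$ and $\hat v$ that approximate $K$, $u$ and $v$ entrywise with relative
error $O(\gamma)$. In particular, $\hat K$ and $K$ have the same positive
entries, and hence the same BSCCs. We compute the reachability probabilities and
stationary distributions of $\hat K$ exactly, by solving linear systems. By
Lemma~\ref{lem:forest}, they approximate $p_j$ and $\pi_j$ with relative error
$O(|V|\gamma)$. Formulas~\eqref{eq:values} contain no subtraction, so they give
$D_j$ and $C_j$ with relative error $O(|V|\gamma)\leq\eps$. Together with
Proposition~\ref{prop:chain}, this proves Theorem~\ref{thm:main}. \qed

\section{The Complexity of DTA Measures}\label{sec:lower}

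The \emph{approximation problem} is the following. We are given a CTMC $\M$, a
DTA $\A$, a location $q$, and rationals $p$ and $\eps>0$, with all numbers in
binary. We are promised that the expected value of $\dme_q$ is at least $p+\eps$
or at most $p-\eps$, and we have to decide which is the case.

\begin{theorem}\label{thm:lower}
~
\begin{enumerate}
\item The approximation problem is PSPACE-complete. It is hard even for the
  one-state CTMC with rate~$1$.
\item Under ETH, it cannot be solved in time $F(\A)\cdot|\M|^{o(|\X|)}$ for any
  computable $F$, even if all rates are $1$, $p=1/2$ and $\eps=1/6$.
\item In case~2 of Theorem~\ref{thm:main}, every deterministic algorithm needs
  $\Omega(\eps^{-1/2})$ oracle calls, even for $\rho=3$ and fixed finite data.
\end{enumerate}
\end{theorem}

When all rates are $1$, our algorithm takes time $F(\A)\cdot|\M|^{O(|\X|+1)}$
for fixed $\eps$, so item~2 is tight up to the constant in the exponent.

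The idea behind item~2 is as follows. An automaton with small constants cannot
measure time accurately when events arrive at rate~$1$. However, it can ignore
all rounds of the computation except the extremely rare ones in which exactly
$N$ events arrive per time unit. In these rounds the events are almost evenly
spaced, and each clock can store a vertex of a large graph. The automaton can
then test for a clique. The proofs are in Appendix~\ref{app:lower}.

\section{Conclusions}

Under the stated assumptions on densities, and with unary parameters, DTA
measures over SMPs and GSMPs of fixed dimension can be approximated in
polynomial time with a small relative error. Neither rare events nor slow
convergence obstruct this. The number of clocks does: under ETH it has to appear
in the exponent, and without a bound on it the problem is PSPACE-complete for
CTMCs.

The polynomials are large, and we make no claim that the algorithm is practical.
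It does not cover unbounded densities, or concurrent non-exponential events with
unbounded support. Events with fixed delays are also excluded. With two of them
the frequencies may fail to exist~\cite{BKKR}, and it would be interesting to
know the complexity for the single-ticking GSMPs of~\cite{BKKR}, where they do
exist.

\appendix

\section{Proof of Corollary~\ref{cor:models}}\label{app:models}

\emph{Item 1.} After a delay longer than $\maxb$, every clock exceeds $\maxb$
until it is reset. Replacing each such delay by an independent uniform one from
$(\maxb,\maxb+1)$ therefore changes neither the states nor the locations. So
$\dme$ is preserved by truncation. Let $E_e$ be the original mean delay of the
transition~$e$. The original delays of the successive steps taken in $(e,q)$ are
independent and have the density of~$e$. By the strong law of large numbers,
their sum over the first $h$ steps of the run, divided by $h$, tends to
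$E_e\dme_{e,q}$. Hence, as in~\cite{BKKKR}, almost surely
\[
 \cme_{e,q}=\frac{E_e\,\dme_{e,q}}{\sum_{e',q'}E_{e'}\,\dme_{e',q'}} .
\]
This formula increases small relative errors by a constant factor only.

\emph{Item 2.} Let $f$ be the truncation of the exponential density with rate
$r\leq\lambda$, and put $\Lambda=3B+\lambda$. Then $f$ satisfies (D1), and it is
smooth and $3$-balanced. On $(0,B)$ we have $f\geq\min(r,1)\exp(-rB)$, which
gives (D2) with $\kappa=O(\lambda B+|\M|)$. If $r(B-1)\leq1$, then $f\geq1/3$ on
$(B-1,B)$. Otherwise $f\geq r/3\geq1/\Lambda$ on $(0,1/\Lambda)$. This
gives~(D3). The oracle is implemented by the Taylor series of the exponential
function. For reachability, make the target locations absorbing. The probability
of reaching them is then the expected value of their total frequency.

\emph{Item 3.} Take $\Lambda=C$, $\kappa=\lceil\log C\rceil$ and $\rho=C^2$.

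\emph{Item 4.} In each state, merge the exponential events into one event with
the sum of their rates. When it occurs, choose one of the original events with
probability proportional to its rate, and then its successor. Add a \emph{tick}
event that is always scheduled and is uniform on $(0,1)$. A tick leads to a
marked copy of the current state. Marked copies carry a new letter, on which
$\A$ stays in place and resets nothing.

Exponential delays are memoryless, so we may reschedule the merged event in
every step. Formally, we use two copies of it and a parity bit in the state.
Because of the tick, a delay of this event that is longer than $1$ never
expires. We can therefore spread its mass beyond $1$ uniformly over $(1,2)$. As
in item~2, the resulting densities are smooth and $3$-balanced and satisfy
(D1)--(D3), once $B\geq2$, $\Lambda$ is replaced by a multiple that exceeds the
summed rates by at least $6$, and $\kappa$ is enlarged accordingly.

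The original timed measure is obtained by adding up the copies of each state.
The original discrete measure is obtained by adding up the unmarked copies and
normalizing. Their total frequency is positive, because from every configuration
a step other than a tick occurs within $2B+2$ steps with probability bounded
away from zero. Both operations increase small relative errors by a constant
factor only. \qed

\section{Proof of Lemma~\ref{lem:integrate}}\label{app:integrate}

Say that a function on the states of $\Psi$ has \emph{degree at most $d$} if on
each $m$-region it is given by a polynomial of degree at most $d$ in
$y_1-y_0,\ldots,y_{n+1}-y_0$. The function $1_U$ has degree~$0$. Let $\chi$ have
degree at most $d$. Fix an $m$-region and an option, and shift time so that
$y_0=0$.

The points $y_j+i/m$ that lie in $[0,B]$ are given by the same pairs $(j,i)$,
and come in the same order, throughout the region. They include all multiples of
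$1/m$ in $[0,B]$. Let $t$ range between two consecutive points. Then
$\hat\varphi(t)$ is one polynomial, and the $m$-type of $(y,t)$ is constant. By
(M2), the next state stays in one $m$-region, and its entries are fixed entries
of $(y,t)$. So the integrand in the definition of $\hat T\chi$ is a polynomial
in $(y,t)$ of degree at most $d+N$. The limits of integration are affine in~$y$.
Summing over the intervals and options, we see that $\hat T\chi$ has degree at
most $d+N+1$, and that its coefficients are linear in those of~$\chi$.

All functions $\hat T^h1_U$ with $h\leq H$ are thus represented by vectors of
\[
 (|S||Q|)^2\,m^{O(n)}\,(H(N+1)+1)^{n+1}
\]
coefficients. On these vectors $\hat T$ acts as one rational matrix. (Monomials
of degree above $(H-1)(N+1)$ never occur in its argument, and we set their
columns to zero.) Each column is obtained by expanding and integrating
polynomials in $n+2$ variables. So the matrix can be written down, over a common
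denominator, in time $(ZmHNb)^{O(n)}$. Its first $H$ powers can be computed in
time polynomial in $H$ and its bit size. Applying them to $1_U$ and evaluating
at $\Psi_0$ gives the~$\hat x_h$. \qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}, item 1}

\emph{Membership.} Use the parameters from the proof of
Corollary~\ref{cor:models}, item~2. The time bound $\Theta$ of the smooth case
of Theorem~\ref{thm:main} is singly exponential in the input length. The
algorithm consists of a constant number of stages: summing Taylor series,
interpolating, writing down the matrices of $\hat T$, taking their powers,
forming $\hat K$, $\hat u$ and $\hat v$, finding the BSCCs, solving linear
systems, and evaluating $\sum_{j,s}p_jD_{j,s,q}$.

Regions and monomials have descriptions of polynomial length, and can be
enumerated and manipulated in polynomial space. Beyond this, each stage needs
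only comparisons, graph reachability, determinants, and iterated sums and
products of integers, dense polynomials and matrices, on data of size
$\Theta^{O(1)}$. These operations have uniform circuits of polynomial size and
polylogarithmic depth~\cite{BCP}. So they need space
$(\log\Theta)^{O(1)}$~\cite{Bor}. We compose the stages by recomputing the bits
of intermediate results on demand. The total space is polynomial in the input
length.

\emph{Hardness.} Consider a deterministic machine with a circular tape of $r$
bits, initially zero, where $r$ is given in unary. In each step it reads a bit,
overwrites it, changes its control state, and goes to the next cell. It is
PSPACE-hard to decide whether a given control state is reached. Indeed, one
sweep over the tape can simulate one step of a space-bounded Turing machine
whose input and head position are kept in the control.

Our DTA has clocks $y,x_1,\ldots,x_r$ and keeps the control state and the
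position in the sweep in its location. Using $y$, it checks that each delay lies
in $(2r,2r+1)$, and restarts the simulation whenever this fails. A sweep takes
$2r$ jumps of the chain. Cell $i$ is read at jump $2i-1$, and a bit $b$ is
written to it by resetting $x_i$ at jump $2i-1+b$. In the first sweep all bits
are read as zero. In later sweeps, $x_i$ was reset $2r-b$ jumps before it is
read. So $x_i>4r^2$ if $b=0$, and $x_i<(2r-1)(2r+1)<4r^2$ if $b=1$. Thus a guard
recovers~$b$.

When the target control state is reached, the DTA enters an absorbing
location~$q$. Almost surely there are arbitrarily long sequences of consecutive
delays in $(2r,2r+1)$. Hence the expected value of $\dme_q$ is $1$ if the
machine reaches the target, and $0$ otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:lower}, item 2}

Under ETH, the existence of a clique of size $c$ in a graph with $v$ vertices
cannot be decided in time $F(c)v^{o(c)}$ for any computable~$F$~\cite{CHKX}.
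Take a graph on $\{1,\ldots,v\}$ with at least one edge, and let $2\leq c\leq v$.
Put
\[
 P=c+\binom c2\leq v^2,\quad R=10v^5,\quad N=10vR,\quad\delta=R/N,\quad
 \sigma=2^{-v^4}.
\]
Note that $N\delta^2=v^4$. The \emph{position} of a vertex $u$ is
$m_u=(10u-5)R$.

\emph{The chain.} All rates are $1$. The chain works in rounds, each beginning
in the same state. A round consists of $P$ \emph{periods} of $N$ jumps each, a
closing jump, and a jump back to the first state. A jump \emph{emits} the label
of the state it enters.
\begin{itemize}
\item In period $i\leq c$, the chain picks a uniformly random vertex $u_i$ and
  emits $\mathit{reset}_i$ at jump number $m_{u_i}$ of the period.
\item Each later period belongs to one pair $i<j$. The chain picks a uniformly
  random edge $\{u,u'\}$, where $u<u'$. It emits $\mathit{before}_i$ and
  $\mathit{after}_i$ at jumps $m_u-4R$ and $m_u+4R$. It emits
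  $\mathit{before}_j$ and $\mathit{after}_j$ at jumps $m_{u'}-4R$ and
  $m_{u'}+4R$.
\item The closing jump emits $\mathit{stop}$ with probability $\sigma$, and
  $\mathit{continue}$ otherwise.
\end{itemize}
Further letters mark the beginning of a round and the first and last jump of
each period. All other jumps emit a blank. The chain can be built in time
$v^{O(1)}$, with an exponent independent of~$c$.

\emph{The automaton.} It has clocks $y,x_1,\ldots,x_c$. It resets $y$ at the
beginning of each round and $x_i$ on $\mathit{reset}_i$. A round is
\emph{regular} if, for every $l$, the first and last jump of period $l$ occur
with $l-1<y<l$, and the closing jump occurs with $y>P$. A round \emph{passes}
if, in every period $l$, each $\mathit{before}_i$ occurs with $x_i<l-i$ and each
$\mathit{after}_i$ with $x_i>l-i$. At the closing jump of a regular round, the
automaton enters an absorbing location $q$ if the round passes. If the regular
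round does not pass and $\mathit{stop}$ is emitted, it enters another absorbing
location. In all other cases it waits for the next round. The automaton depends
only on~$c$.

\emph{Correctness.} The rounds are independent and identically distributed, and
a round is regular with positive probability. Condition on regularity. The jump
times form a Poisson process, and regularity says that there are exactly $N$
jumps in each of the first $P$ unit intervals. So the jumps of period $l$ are
distributed as $N$ sorted uniform points of $(l-1,l)$, independently of the
discrete choices. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas} says
that the empirical distribution function of $N$ samples is somewhere more than
$\delta$ away from the true one with probability at most $2\exp(-2N\delta^2)$.
Hence, except with probability $\eta=2P\exp(-2v^4)$, for all $h$ and $l$ the
$h$-th jump of period $l$ occurs within $\delta$ of $l-1+h/N$.

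Assume that this is so, and measure each jump from the start of its unit
interval. The two tests of $x_i$ in a period succeed exactly when the reset of
$x_i$ lies between the two letters. Let $u$ be the vertex used for these
letters. They lie on opposite sides of $m_u/N$, at distances between $3\delta$
and $5\delta$. The reset lies within $\delta$ of $m_u/N$ if $u=u_i$, and at
distance at least $9\delta$ otherwise. So the round passes if and only if, for
all $i<j$, we have $u_i<u_j$ and the chosen edge is $\{u_i,u_j\}$.

Let $\alpha$ be the probability that a regular round passes. If there is no
clique of size $c$, then $\alpha\leq\eta$. If there is one, then
$\alpha\geq v^{-2P}-\eta$. The expected value of $\dme_q$ is the probability of
reaching $q$, which is
\[
 \frac{\alpha}{\alpha+(1-\alpha)\sigma}.
\]
As $v\to\infty$, both $\eta/\sigma$ and $\sigma v^{2P}$ tend to zero, uniformly
in~$c$. So, for all sufficiently large $v$, this value is below $1/3$ in the
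first case and above $2/3$ in the second. \qed

\subsection{Proof of Theorem~\ref{thm:lower}, item 3}

Take an SMP whose first delay has density $f$ on $(0,1)$, with distribution
function $F$, and whose later delays are uniform on $(0,1)$. Let the DTA enter
an absorbing location $q$ if $t_0+t_1\leq1$, and another absorbing location
otherwise. The expected value of $\dme_q$ is $\int_0^1F(t)\,dt$. The output of
the algorithm determines it with absolute error at most $3\eps$.

Run the algorithm on the uniform $f$, with $B=\kappa=1$, $\Lambda=2$ and
$\rho=3$. If it makes $j$ calls, then some open subinterval of $(0,1)$ of length
$\ell\geq1/(j+1)$ contains no queried point. Change $f$ to $3/2$ on the left
half of this interval and to $1/2$ on the right half. The parameters and all
answers of the oracle remain valid, but $\int_0^1F$ grows by $\ell^2/8$. Hence
$\ell^2/8\leq6\eps$, and $j=\Omega(\eps^{-1/2})$. \qed

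\end{document}
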